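# Optimal profits of PPA based correction steps for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** He, Jiang, Qian and Xu correct an inexact proximal step in two ways, PPA-PC1 and PPA-PC2. We ask how much any deterministic correction can gain from the same predictor, in one iteration and uniformly in the dimension, using $m$ further evaluations of the operator at feasible points. Let $r$ be the length of the predicted step, let $z\le r$ bound its residual, let $G$ bound the operator at the predictor, and let $\omega$ be an unbounded concave modulus of continuity of the operator. The two known corrections reduce the squared distance to every solution by order $r^2$ when $zG\le r^2/2$ and when $\omega(z)\le r/2$, respectively. We prove that if $zG\ge5r^2$, no correction guarantees more than $O(mr^4/\omega(z)^2)$. For bounded $m$, the two accuracy requirements are therefore jointly optimal up to constants. For Hölder operators and $z=r^p$, with $p\ge1$ different from two threshold values, we determine the exact order of the best gain as $r\to0$ for all $m\ge2$. A different order holds, for $m$ at least logarithmic in $1/r$, if the operator is monotone and Hölder on the whole space.

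**Key words** Monotone variational inequality, proximal point algorithm, prediction-correction method, lower bound.

**AMS subject classifications** 90C33, 90C60, 47H05

## 1 Introduction

For a closed convex set $\Omega\subset R^n$ and a continuous monotone mapping $F:\Omega\to R^n$, consider the problem of finding $u^*\in\Omega$ with
$$\langle F(u^*),x-u^*\rangle\ge0,\qquad\forall x\in\Omega. \tag{1.1}$$
At the current point $u$, the proximal point algorithm (PPA) [8] solves (1.1) with $F(x)$ replaced by $x-u+\beta F(x)$. We study a single iteration, so we absorb $\beta$ into $F$. Given an approximate solution $v\in\Omega$ of this subproblem, called the predictor, put
$$\tilde v=P_\Omega[u-F(v)],\qquad \zeta=v-\tilde v,\qquad r=\|u-\tilde v\|.$$
He, Jiang, Qian and Xu [3] analyse the corrections
$$\text{(PPA-PC1)}\quad u^+=P_\Omega[u-\alpha F(v)],\qquad\text{(PPA-PC2)}\quad u^+=P_\Omega[u-\alpha F(\tilde v)].$$
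The first includes the method of Solodov and Svaiter [10]. The quality of a correction is measured by its gain
$$\Theta=\|u-u^*\|^2-\|u^+-u^*\|^2. \tag{1.2}$$
From their lower estimates of $\Theta$, the *profit functions*, the authors of [3] find that PPA-PC1 may need $\|\zeta\|=O(r^2)$. For Lipschitz $F$, PPA-PC2 needs only $\|\zeta\|=O(r)$. They conclude in favour of PPA-PC2.

The tightness results of [3] concern these two formulas only. Barré, Taylor and Bach [1] give tight analyses of inexact proximal methods for convex minimization. For Hölder continuous monotone operators, complexity bounds for complete algorithms appear in [6,11]. To our knowledge, no earlier work bounds what an arbitrary correction can obtain from a predictor of given residual. We address three questions.

- (A) Can another correction gain order $r^2$ from a predictor that is too inaccurate for both methods?
- (B) What is the largest gain that can be guaranteed from such a predictor?
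- (C) Does it matter whether the assumptions on $F$ hold on $\Omega$ or on all of $R^n$?

Suppose that $\|\zeta\|\le z\le r$, that $\|F(v)\|\le G$, and that $F$ has an unbounded concave modulus of continuity $\omega$. Let $\Pi_m$ be the largest gain guaranteed in all dimensions by a deterministic correction with $m\ge1$ evaluations of $F$ in $\Omega$. We prove
$$zG\ge5r^2\quad\Longrightarrow\quad \Pi_m\le C\,\frac{m\,r^4}{\omega(z)^2}, \tag{1.3}$$
where $C$ is absolute. Thus for bounded $m$ the answer to (A) is no.

For (B) and (C), take $\omega(t)=t^\theta$ with $0<\theta<1$, $G=1$, $z=r^p$, and let $r\to0$. Write $\Pi_m^g$ for the same quantity when $F$ is monotone on $R^n$ and satisfies the Hölder condition there at distances up to 1. The exact orders are as follows.

| Accuracy | $\Pi_m$ | $\Pi^g_m$ |
|---|---|---|
| $p>\min\{2,1/\theta\}$ | $r^2$ | $r^2$ |
| $2-\theta<p<\min\{2,1/\theta\}$ | $r^2\min\{1,\,mr^{2(1-\theta p)/(1-\theta^2)}\}$ | $r^2\min\{1,\,mr^{2(1-\theta p)}\}$ |
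| $1\le p<2-\theta$ | $0$ | $0$ |

The entries of the middle row are upper bounds for every $m\ge1$. They are attained by new corrections when $m\ge2$ and when $m\ge C_{\theta,p}\log(1/r)$, respectively.

Section 2 defines the model. Section 3 constructs the new corrections, and Section 4 constructs the hard problems. Section 5 derives (1.3) and the table and compares them with PPA-PC1 and PPA-PC2.

## 2 Preliminaries

### 2.1 Moduli, projections and cocoercive mappings

A *modulus* is a continuous, concave, increasing and unbounded function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The ratio $\omega(t)/t$ is nonincreasing, so
$$\omega(s)\min\{1,t/s\}\le\omega(t)\le\omega(s)\max\{1,t/s\}. \tag{2.1}$$
We put $\chi(t)=\min\{1,\max\{0,t\}\}$ and write $N_\Omega$ for the normal cone. The symbol $\Delta$ denotes the difference of a quantity between two points.

The first lemma is the familiar separating hyperplane step; see [9].

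**Lemma 2.1** *Let $\tilde w\in\Omega$, $d\in F(\tilde w)+N_\Omega(\tilde w)$ and $\langle d,x-\tilde w\rangle>0$. Put $\varrho=\langle d,x-\tilde w\rangle/\|d\|$ and $x^+=P_\Omega[x-\varrho d/\|d\|]$. Then $\|x^+-u^*\|^2\le\|x-u^*\|^2-\varrho^2$ for every solution $u^*$.*

**Proof** We have $\langle d,\tilde w-u^*\rangle\ge\langle F(\tilde w),\tilde w-u^*\rangle\ge0$, so $\langle d,x-u^*\rangle\ge\varrho\|d\|$. Expand the square and use the nonexpansiveness of $P_\Omega$. ∎

**Lemma 2.2** *If $\|\zeta\|\le z$, then for all $x\in\Omega$,*
$$\langle F(x),x-\tilde v\rangle\ge\langle u-\tilde v,x-\tilde v\rangle+\langle F(x)-F(v),x-v\rangle-z\|F(x)-F(v)\|. \tag{2.2}$$

**Proof** The definition of $\tilde v$ gives $\langle F(v),x-\tilde v\rangle\ge\langle u-\tilde v,x-\tilde v\rangle$. Add $\langle F(x)-F(v),x-v+\zeta\rangle$ to both sides. ∎

A mapping $T$ is *$c$-cocoercive* if $\langle\Delta T,\Delta w\rangle\ge c\|\Delta T\|^2$. By the Cauchy–Schwarz inequality, the sum of a $c_1$-cocoercive and a $c_2$-cocoercive mapping is $(c_1^{-1}+c_2^{-1})^{-1}$-cocoercive. We use the extension theorem for firmly nonexpansive mappings, applied to $cT$.

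**Lemma 2.3** ([2]) *For $c>0$, a $c$-cocoercive mapping $T$ on a nonempty set $D\subset R^n$ has a $c$-cocoercive extension to $R^n$ with values in the closed convex hull of $T(D)$.*

### 2.2 The optimal profit

Fix a modulus $\omega$ and numbers $0<z\le r\le G$. An *instance* consists of a solvable problem (1.1), in any dimension, and points $u,v\in\Omega$. We require that $F$ be monotone on $\Omega$, that $\|\Delta F\|\le\omega(\|\Delta w\|)$ on $\Omega$, and that
$$\|u-\tilde v\|=r,\qquad\|\zeta\|\le z,\qquad\|F(v)\|\le G.$$

An *$m$-correction* is a deterministic rule that knows $\omega,r,z,G,\Omega,u,v$ and $F(v)$. It evaluates $F$ at up to $m$ adaptively chosen points of $\Omega$ and returns any $u^+\in R^n$. All other computation is free. The *optimal profit* is
$$\Pi_m=\sup_{m\text{-corrections}}\ \inf_{\text{instances}}\ \inf_{\text{solutions }u^*}\Theta .$$
For $\omega(t)=t^\theta$ and $z\le1$, we define $\Pi_m^g$ in the same way, with the assumptions on $F$ replaced by the following: $F$ is monotone on $R^n$, and $\|\Delta F\|\le\|\Delta w\|^\theta$ whenever $\|\Delta w\|\le1$.

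**Proposition 2.1** *For $m\ge1$ we have $0\le\Pi_m\le r^2$. If $zG\le r^2/2$ or $\omega(z)\le r/2$, then $\Pi_m\ge r^2/4$. The same holds for $\Pi^g_m$.*

**Proof** The output $u^+=u$ gains 0. On $\Omega=[0,\infty)$ with $F\equiv r$, $u=r$ and $v=0$, no output gains more than $r^2$.

Let $\xi=F(\tilde v)-F(v)$ and $\alpha>0$. By [3, Propositions 3.1 and 4.1], PPA-PC1 and PPA-PC2 gain at least
$$2\alpha(r^2-\langle\zeta,F(v)\rangle)-\alpha^2r^2\quad\text{and}\quad2\alpha\langle u-\tilde v,u-\tilde v+\xi\rangle-\alpha^2\|u-\tilde v+\xi\|^2,$$
respectively. Take $\alpha=1/2$ in the first expression. For $\alpha=1$ the second equals $r^2-\|\xi\|^2$. ∎

## 3 Profits attained by probing corrections

Our corrections evaluate $F$ on a segment, as in [4,9], and take an extragradient trial step [5] from there. As in [11], $F$ is treated as Lipschitz up to an additive error.

Let $x\in\Omega$ and $0<t\le1/2$, and let $a,\delta>0$ satisfy
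$$\|\Delta F\|\le a(1+\|\Delta w\|/\delta)\quad\text{on }\Omega. \tag{3.1}$$
A *probe* uses two evaluations to compute
$$w=\tilde v+t(x-\tilde v),\qquad\tilde w=P_\Omega\Big[w-\frac{\delta}{3a}F(w)\Big],\qquad d=\frac{3a}{\delta}(w-\tilde w)+F(\tilde w)-F(w).$$
Then $d\in F(\tilde w)+N_\Omega(\tilde w)$. With $q=\|w-\tilde w\|/\delta$, we call the probe *successful* if
$$\langle F(\tilde w),\tilde w-\tilde v\rangle\ge a\delta(33-5q-q^2). \tag{3.2}$$

**Lemma 3.1** *After a successful probe, Lemma 2.1 applies with $\varrho\ge\delta/(2t)$.*

**Proof** By (3.1), $\|d\|\le a(1+4q)$ and $\langle d,w-\tilde w\rangle\ge a\delta(2q^2-q)$. Also $\langle d,\tilde w-\tilde v\rangle\ge\langle F(\tilde w),\tilde w-\tilde v\rangle$. Hence
$$t\langle d,x-\tilde w\rangle=\langle d,w-\tilde w\rangle+(1-t)\langle d,\tilde w-\tilde v\rangle\ge a\delta\big(q^2-6q+\tfrac{33}2\big)\ge\tfrac12a\delta(1+4q).$$
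The last inequality is $(q-4)^2\ge0$. ∎

Both corrections below start at $x=u$ and repeat the update of Lemma 2.1 while $\|x-u\|\le r/2$ and the budget permits. If $\|x-u\|>r/2$ occurs, they return $(u+x)/2$. Since $\|x-u^*\|\le\|u-u^*\|$, the parallelogram law then gives $\Theta\ge r^2/16$. Otherwise they return $x$, and $\Theta$ is at least the sum of the values $\varrho^2$.

As long as $\|x-u\|\le r/2$, every probe satisfies
$$\langle u-\tilde v,\tilde w-\tilde v\rangle\ge\tfrac12tr^2-r\delta q,\qquad\|\tilde w-\tilde v\|\le\tfrac32tr+\delta q. \tag{3.3}$$

**Theorem 3.1** *Let $0<s\le r/256$ and $z\omega(s)\le rs/8$. Define $\delta$ by $\delta\omega(\delta)=rs$. Then for $m\ge2$,*
$$\Pi_m\ge\min\Big\{\frac{r^2}{16},\ \Big\lfloor\frac m2\Big\rfloor\frac{r^4}{256^2\,\omega(\delta)^2}\Big\}.$$

**Proof** By Proposition 2.1 we may assume $\omega(z)>r/2$. Then $z\le s$, since otherwise $\omega(z)\le z\omega(s)/s\le r/8$. It follows that $z\omega(z)<\delta\omega(\delta)$, so $z<\delta$ and $a:=\omega(\delta)>r/2$.

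Use probes with these $a,\delta$ and $t=128s/r$. By (2.1), condition (3.1) holds and
$$z\|F(\tilde w)-F(v)\|\le z\,\omega(s+\|\tilde w-\tilde v\|)\le\tfrac r8(s+\|\tilde w-\tilde v\|).$$
Now (2.2), (3.3) and monotonicity give
$$\langle F(\tilde w),\tilde w-\tilde v\rangle\ge\tfrac5{16}tr^2-\tfrac18rs-\tfrac98r\delta q\ge a\delta\big(39-\tfrac94q\big).$$
Every probe is therefore successful, and $\varrho\ge\delta/(2t)=r^2/(256a)$. ∎

When the assumptions on $F$ hold on the whole space, a search over several scales does better.

**Theorem 3.2** *Let $0<\theta<1$, $2-\theta<p\le1/\theta$, $z=r^p$ and $G=1$. There are $c,C>0$, depending only on $\theta$ and $p$, such that for all small $r$ and all $m\ge C\log(1/r)$,*
$$\Pi^g_m\ge c\min\{r^2,\ mr^4/z^{2\theta}\}.$$

**Proof** Put $E(y)=F(v+y)-F(v)$ and $g(y)=\langle E(y),y\rangle\ge0$. We first show that
$$\|E(y)-2E(y/2)\|\le\frac{g(y)}{2\delta}+2\delta^\theta\qquad(0<\delta\le1), \tag{3.4}$$
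$$g(y+y')\ge g(y)-\|E(y)-E(y')\|\,\|y-y'\|. \tag{3.5}$$
For a unit vector $e$, let $y_1=y/2+\delta e$. Adding the monotonicity inequalities for the pairs $(y_1,0)$ and $(y_1,y)$ gives $\langle E(y)-2E(y_1),e\rangle\le g(y)/(2\delta)$. Since $\|E(y_1)-E(y/2)\|\le\delta^\theta$, this proves (3.4). Adding the inequalities for $(y+y',y)$ and $(y+y',y')$ gives
$$g(y+y')\ge g(y)+g(y')-\langle E(y)-E(y'),y-y'\rangle,$$
which proves (3.5).

Let $K=2416\sum_{i\ge0}(i+1)^\theta2^{-(1-\theta)i}$ and
$$t_j=2^jKz^{1+\theta}/r^2,\qquad\delta_j=(j+1)2^jz,\qquad a_j=\delta_j^\theta.$$
As $p(1+\theta)>2$, for small $r$ there is $J=O(\log(1/r))$ with $J\ge1$ and $1/4<t_J\le1/2$. Since $z^\theta\ge r$, we have $a_j\ge r$ and $\delta_J\le(J+1)r\le1$. Subdividing segments shows that (3.1) holds on $R^n$ for each pair $a_j,\delta_j$ with $j\le J$.

Fix $x\in\Omega$ with $\|x-u\|\le r/2$, and put $b=x-\tilde v$. We claim that one of the probes $(t_j,a_j,\delta_j)$, $0\le j\le J$, is successful. Let $j$ be the least index in $\{0,\dots,J\}$ such that
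$$g(t_ib)\le600a_i\delta_i\qquad\text{for all }i\text{ with }j\le i\le J-1.$$
For $j<i\le J-1$, inequality (3.4) gives
$$\|E(t_{i-1}b)\|/t_{i-1}\le\|E(t_ib)\|/t_i+302a_i/t_i.$$
For $i\in\{J-1,J\}$ we have $\|E(t_ib)\|/t_i\le8r^\theta$. By the choice of $K$, for small $r$,
$$z\|E(t_jb)\|\le t_j(8zr^\theta+r^2/8)\le t_jr^2/4. \tag{3.6}$$

Consider probe $j$ and drop the index. The vector $(\tilde w-v)-tb=\tilde w-w-\zeta$ has norm at most $\delta(q+1)$. Use (3.1), and apply (3.5) with $y=tb/2$ and $y+y'=\tilde w-v$. This yields
$$\|E(\tilde w-v)\|\le\|E(tb)\|+a(q+2),\qquad g(\tilde w-v)\ge g(tb/2)-a\delta(q+1)(q+2).$$
Insert these bounds, (3.3) and (3.6) into (2.2). Since $z\le\delta$ and $r\le a$,
$$\langle F(\tilde w),\tilde w-\tilde v\rangle\ge tr^2/4+g(tb/2)-a\delta(q^2+5q+4).$$
If $j=0$, then $tr^2/4=Ka\delta/4\ge37a\delta$. If $j>0$, minimality and $\delta_j\le4\delta_{j-1}$ give $g(tb/2)>600a_{j-1}\delta_{j-1}\ge37a\delta$. In both cases (3.2) holds, which proves the claim.

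In each round, try the probes $j=0,1,\dots$ until one succeeds. A round ending at $j$ costs $2(j+1)$ evaluations. By Lemma 3.1 it has $\varrho\ge(j+1)\varrho_0$, where $\varrho_0=r^2/(2Kz^\theta)$. It therefore gains at least $\varrho_0^2/2$ per evaluation.

Start a new round only when at least $2(J+1)$ evaluations remain. If $m\ge4(J+1)$, then either $\|x-u\|>r/2$ occurs or at least $m/2$ evaluations are spent. Hence $\Theta\ge\min\{r^2/16,m\varrho_0^2/4\}$. ∎

## 4 Limits on the profit of any correction

We answer queries by revealing one orthogonal direction at a time, following the resisting oracle technique of Nemirovski and Yudin [7]. Here the predictor must also remain accurate. We achieve this by placing the solution far away in a direction that is never revealed, while its component in the remaining directions stays close to $u$.

### 4.1 A common construction

For $x\in R^m$ define
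$$M_i=\max\{0,x_1,\dots,x_i\},\quad\tau=(M_m-1)_+,\quad P_i=(M_i-\tau)_+,\quad\pi_i=P_i-P_{i-1},$$
with $M_0=P_0=0$. Then $\pi\ge0$ and $\sum_i\pi_i=P_m=\chi(\max_ix_i)$. Moreover, $\pi_i=0$ unless $x_i>M_{i-1}$.

**Lemma 4.1** $\langle\Delta x,\Delta\pi\rangle\ge\frac12\big(\|\Delta\pi\|^2+(\Delta P_m)^2\big)$.

**Proof** We have $P_i\ge x_i-\tau$, with equality if $\pi_i>0$. Also $P_m=1$ if $\tau>0$. So for any second point $x'$,
$$\sum_i(P_i-x_i)(\pi_i'-\pi_i)\ge\tau(P_m-P_m')\ge0.$$
Add the same inequality with the two points exchanged. This gives $\langle\Delta x,\Delta\pi\rangle\ge\sum_i\Delta P_i\,\Delta\pi_i$, and the last sum equals the asserted bound. ∎

Let $m\ge1$ and $n=2m+4$. Write $w=(t,h,y)$ with $y\in R^{2m+2}$, and let $e_t,e_h$ be the first two coordinate vectors. Take $R\ge2r$ and a closed rectangle $Q$ with $[0,r]\times[0,z]\subset Q\subset[0,R]^2$. Put
$$\Omega=Q\times\{\|y\|\le2R\},\qquad u=(r,0,0),\qquad v=(0,z,0),\qquad\lambda=\frac{r^2}{50R^2}.$$
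The diameter of $\Omega$ is at most $5R$. If $F(v)=(r,\gamma,0)$ with $\gamma\ge0$, then $\tilde v=0$, so $\|u-\tilde v\|=r$ and $\|\zeta\|=z$. For a unit vector $e$ of the $y$-space, write $\eta=\langle e,y\rangle$ and $\Omega_e=\{w\in\Omega:\eta=0\}$.

**Proposition 4.1** *Let $a\ge5r\sqrt m$ and $0<a\delta\le r^2$. Let $\rho$ be an affine function of $(t,h)$ with $\rho(v)=0$, $\delta\|\nabla\rho\|\le1$ and $a\delta\rho(u)\le r^2$. Suppose that for every $e$ we have a continuous monotone mapping $S_e$ on $\Omega$ and a mapping $T_e$ on $\Omega_e$ such that:*

*(i) on $\Omega_e$, the sum $S_e+T_e$ is a function of $(t,h)$ that does not depend on $e$;*

*(ii) $T_e$ is $\delta/(3a)$-cocoercive and $\|T_e\|\le2r$;*

*(iii) if $w\in\Omega_e$ and $u^*=(r,0,y^*)\in\Omega$ with $\langle e,y^*\rangle=R$, then $\|S_e(u^*)\|\le r$ and*
$$\langle T_e(w)+S_e(u^*),w-u^*\rangle\ge r^2\big(1-4\chi(\rho(w))\big).$$

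*Then for every $m$-correction there are a unit vector $e$ and a monotone mapping $V$ on $R^n$ with $\|\Delta V\|\le10a\min\{1,\|\Delta w\|/\delta\}$ for which the following holds. The operator*
$$F(w)=S_e(w)+V(w)+\lambda(w-v) \tag{4.1}$$
*satisfies $F(v)=(S_e+T_e)(v)$, problem (1.1) has a unique solution, and the correction gains at most $25mr^4/a^2$.*

**Proof** For orthonormal vectors $e_1,\dots,e_m$ of the $y$-space, put
$$x_i(w)=\rho(w)-\langle e_i,y\rangle/\delta,\qquad A(w)=a\delta\sum_i\pi_i(x(w))\nabla x_i=a\delta P_m\nabla\rho-a\sum_i\pi_ie_i.$$
Then $\|A\|\le\sqrt2a$. Since $\langle\Delta A,\Delta w\rangle=a\delta\langle\Delta\pi,\Delta x\rangle$, Lemma 4.1 shows that $A$ is $\delta/(2a)$-cocoercive.

*The answers.* We may assume that exactly $m$ queries are made. Let $w_0=v$. When the query $w_j=(t_j,h_j,y_j)$, $j\ge1$, arrives, choose $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to $y_1,\dots,y_j$. For $0\le j\le m$, report the value
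$$(S_e+T_e)(w_j)+A(w_j)+\lambda(w_j-v), \tag{4.2}$$
where $S_e+T_e$ denotes the function in (i). This value does not depend on later choices. Indeed $x(w_0)=0$, and for $j\ge1$ we have $x_i(w_j)=\rho(w_j)$ for all $i\ge j$, so that $\pi_i(x(w_j))=0$ for $i>j$.

After the output $u^+$ is produced, choose $e$ orthogonal to all $e_i$, all $y_j$ and the $y$-part of $u^+$. These are at most $2m+1$ conditions. Set
$$u^*=\Big(r,\ 0,\ \frac{5r^2}{a}\sum_ie_i+Re\Big).$$
This point lies in $\Omega$, because $25mr^4/a^2\le r^2$.

*The operator.* Put $c_j=A(w_j)+T_e(w_j)$ and $c_*=-S_e(u^*)-\lambda(u^*-v)$. By (ii), the assignment $w_j\mapsto c_j$ is $\delta/(5a)$-cocoercive.

At $w_j$ we have $\pi_ix_i\ge0$ and $P_m\ge\chi(\rho(w_j))$, while $a\delta x_i(u^*)\le-4r^2$. Hence $\langle A(w_j),w_j-u^*\rangle\ge4r^2\chi(\rho(w_j))$. Together with (iii), this gives
$$\langle c_j-c_*,w_j-u^*\rangle\ge r^2-\lambda(5R)^2=r^2/2.$$
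Furthermore, $\|c_j\|\le\sqrt2a+2r$, $\|c_*\|\le1.05r$ and $r\le a/5$. So all these vectors have norm at most $2a$, and $\|c_j-c_*\|^2\le5a^2$.

Since $a\delta\le r^2$, the assignment enlarged by $u^*\mapsto c_*$ is $\delta/(10a)$-cocoercive. Let $V$ be its extension from Lemma 2.3. It is $10a/\delta$-Lipschitz and bounded by $2a$, which gives the stated bound on $\Delta V$.

*The gain.* The operator (4.1) takes the values (4.2), so on this operator the correction returns $u^+$. It is strongly monotone and vanishes at $u^*$, so $u^*$ is the only solution. Let $\bar u=u^*-Re$. Since $e$ is orthogonal to $u$, $u^+$ and $\bar u$,
$$\Theta=\|u-\bar u\|^2-\|u^+-\bar u\|^2\le25mr^4/a^2.\qquad∎$$

### 4.2 Operators defined on $\Omega$

The next theorem matches Theorem 3.1 up to absolute constants in the hypothesis and in the bound, once $zG\ge5r^2$.

**Theorem 4.1** *Let $0<s\le r$, $z\omega(s)\ge35rs$ and $zG\ge5r^2$. Define $\delta$ by $\delta\omega(\delta)=rs$. Then for $m\ge1$,*
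$$\Pi_m\le175^2\,\frac{mr^4}{\omega(\delta)^2}.$$

**Proof** Let $\omega_0=\omega/35$, define $\delta_0$ by $\delta_0\omega_0(\delta_0)=rs$, and put $a=\omega_0(\delta_0)$. Then $\delta_0\ge\delta$ and $a\ge\omega(\delta)/35$. It suffices to prove $\Pi_m\le25mr^4/a^2$. By Proposition 2.1 we may assume $a\ge5r\sqrt m$. Then $\delta_0\le s$, and (2.1) together with $z\omega_0(s)\ge rs$ yields
$$\omega_0(s)\ge r,\qquad\omega_0(z)\ge r,\qquad\min\{s,z\}\ge r\delta_0/a. \tag{4.3}$$

Choose $R\ge2r$ with $\omega_0(R)\ge r^2/z$. We apply Proposition 4.1 with $\delta_0$ in place of $\delta$, $Q=[0,r]\times[0,z]$ and $\rho=t/s$. The conditions on $\rho$ follow from $a\delta_0=rs$ and $\delta_0\le s$. Write
$$\varepsilon=\frac rR,\quad\ell=\frac hz,\quad\sigma=\frac{t-\varepsilon\eta}s,\quad H(\sigma)=\int_{-\infty}^\sigma\chi,\quad B=(1-\ell)\chi(\sigma)+\ell\chi(\sigma+1).$$
On $\Omega$, the function
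$$\Lambda=2rs\big[(1-\ell)H(\sigma)+\ell\big(H(\sigma+1)-\tfrac12\big)\big]+2r\ell(\varepsilon\eta-r)-rt$$
is convex in $(t,y)$ and affine in $h$. Hence $S_e=(\partial_t\Lambda,-\partial_h\Lambda,\nabla_y\Lambda)$ is monotone. Its components are
$$S^t=2rB-r,\qquad S^y=2r\varepsilon(\ell-B)e,$$
$$S^h=\frac{2r}z(r-\varepsilon\eta)-\frac{2rs}z\big(H(\sigma+1)-H(\sigma)-\tfrac12\big).$$
On $\Omega_e$ put $\bar\chi=\chi(t/s)$ and
$$T_e=r\bar\chi\,e_t+r\ell\,e_h+2r\varepsilon(1-\ell)\bar\chi\,e.$$

On $\Omega_e$ we have $\sigma=t/s\ge0$ and $B=(1-\ell)\bar\chi+\ell$. The $e$-components of $S_e$ and $T_e$ cancel, which proves (i).

Since $2\varepsilon\le1$, we have $\|T_e\|\le\sqrt3r$ and
$$\|\Delta T_e\|^2\le3r^2\big((\Delta\bar\chi)^2+(\Delta\ell)^2\big),\qquad\langle\Delta T_e,\Delta w\rangle\ge rs(\Delta\bar\chi)^2+rz(\Delta\ell)^2.$$
So (ii) follows from (4.3).

At a point $u^*$ as in (iii), $\sigma=\ell=0$ and $S_e(u^*)=-re_t$. Using $t/r\le\bar\chi$, we obtain (iii):
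$$\langle T_e(w)-re_t,w-u^*\rangle=r(1-\bar\chi)(r-t)+r\ell h-2r^2(1-\ell)\bar\chi\ge r^2(1-4\bar\chi).$$

It remains to check that (4.1) defines an instance. First, $F(v)=(r,\,r+2r^2/z,\,0)$ has norm at most $4r^2/z\le G$.

Next, take two points of $\Omega$ at distance $D\le5R$. By (2.1) and (4.3), both $r\min\{1,D/s\}$ and $r\min\{1,D/z\}$ are at most $\omega_0(D)$. Since $|\Delta\sigma|\le2D/s$, it follows that $r|\Delta\ell|\le\omega_0(D)$ and $r|\Delta B|\le3\omega_0(D)$. Hence
$$|\Delta S^t|\le6\omega_0(D),\qquad\|\Delta S^y\|\le4\omega_0(D).$$
The function $H(\sigma+1)-H(\sigma)$ is 1-Lipschitz with values in $[0,1]$. Therefore
$$|\Delta S^h|\le2\omega_0(R)D/R+4\omega_0(s)\min\{1,D/s\}\le14\omega_0(D).$$
Finally, $\|\Delta V\|\le10\omega_0(D)$ and $\lambda D\le r\min\{1,D/s\}\le\omega_0(D)$. These bounds add up to $35\omega_0(D)=\omega(D)$. ∎

### 4.3 Operators defined on the whole space

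The feasible set in Theorem 4.1 is thin. In the next construction it does not depend on $r$.

**Theorem 4.2** *Let $0<\theta<1$, $2-\theta<p<2$, $z=r^p$ and $G=1$. For all small $r$ and all $m\ge1$,*
$$\Pi_m^g\le10^4\,mr^4/z^{2\theta}.$$

**Proof** Take $R=1/5$, $Q=[0,R]^2$, $\delta=z$, $a=z^\theta/20$ and $\rho=1-h/z$. As before, we may assume $a\ge5r\sqrt m$. We have $a\delta\le r^2$ because $p(1+\theta)>2$, and the conditions on $\rho$ follow. Put $\kappa=2r^2/(zR)$ and $\ell=\chi(h/z)$, and define
$$S_e=re_t+\kappa\min\{h,z+\eta\}\,e+\kappa\big(R+\min\{h-\eta,z\}\big)e_h,\qquad T_e=r\ell\,e_h-\kappa z\ell\,e.$$
The mapping $S_e$ is continuous and piecewise affine. In the variables $(\eta,h)$ its two Jacobians are
$$\kappa\begin{pmatrix}0&1\\-1&1\end{pmatrix}\quad\text{and}\quad\kappa\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$
Thus $S_e$ is monotone and $2\kappa$-Lipschitz on $R^n$.

On $\Omega_e$ the $e$-components of $S_e$ and $T_e$ cancel, so (i) holds. Since $\kappa z\le r$, we have $\|T_e\|\le\sqrt2r$ and $\|\Delta T_e\|^2\le2r^2(\Delta\ell)^2$. Also $\langle\Delta T_e,\Delta w\rangle\ge rz(\Delta\ell)^2$, which gives (ii). For (iii), note that $S_e(u^*)=re_t$, that $\chi(\rho)=1-\ell$, and that
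$$\langle T_e(w)+re_t,w-u^*\rangle=r(t-r)+r\ell h+2r^2\ell\ge r^2\big(1-2\chi(\rho)\big).$$

The operator (4.1) is monotone on $R^n$. As $r\to0$, both $\kappa$ and $\lambda$ tend to 0. So for small $r$ the vector $F(v)=(r,\,r+\kappa(R+z),\,0)$ has norm at most 1, and at distances $D\le1$,
$$\|\Delta F\|\le(2\kappa+\lambda)D+\tfrac12z^\theta\min\{1,D/z\}\le D^\theta.$$
Proposition 4.1 now gives the bound. ∎

A still less accurate predictor does not even exclude that $u$ is a solution.

**Proposition 4.2** *If $z\omega(r)\ge28r^2$ and $zG\ge2r^2$, then $\Pi_m=0$ for all $m$. The same holds for $\Pi^g_m$.*

**Proof** In $R^2$ let $W(t,h)=(h,-t)$, and let $B_k$ be the disc of radius $k$ centred at 0. Put
$$f(w)=\chi(3-\|w\|)\,Ww+3(P_{B_3}w-P_{B_1}w).$$
The Jacobian of the second term is positive semidefinite almost everywhere, and it is at least $\frac32I$ on the annulus $2<\|w\|<3$. The symmetric part of the Jacobian of the first term is at least $-\frac32I$ on this annulus and vanishes elsewhere. Hence $f$ is monotone. It is also 7-Lipschitz and bounded by 7.

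Take $\Omega=R^2_+$, $u=(r,0)$, $v=(0,z)$ and $F(w)=(2r^2/z)f\big((w-u)/(2r)\big)$. On $R^2$,
$$\|\Delta F\|\le(28r^2/z)\min\{1,\|\Delta w\|/r\}\le\omega(\|\Delta w\|).$$
Moreover $F(v)=(r,r^2/z)$, so $\tilde v=0$ and $\|F(v)\|\le G$. Since $F(u)=0$, no output has positive gain with respect to the solution $u^*=u$. ∎

## 5 Comparison with PPA-PC1 and PPA-PC2

**Theorem 5.1** *There is an absolute constant $C$ such that, for every modulus $\omega$, all $0<z\le r\le G$ with $zG\ge5r^2$, and all $m\ge1$,*
$$\Pi_m\le C\,mr^4/\omega(z)^2.$$
*Consequently, an $m$-correction can guarantee a gain $cr^2$ with $c>0$ only if*
$$zG<5r^2\qquad\text{or}\qquad\omega(z)\le r\sqrt{Cm/c}. \tag{5.1}$$

**Proof** If $\omega(z)\le35r$, use $\Pi_m\le r^2$. Otherwise put $s=z\omega(z)/(35r)$, so that $s>z$.

If $s>r$, then $z\omega(r)\ge z\omega(z)>35r^2$, and $\Pi_m=0$ by Proposition 4.2.

If $s\le r$, Theorem 4.1 applies, since $z\omega(s)\ge z\omega(z)=35rs$. Here $\delta\omega(\delta)=z\omega(z)/35$, which forces $\delta\le z$ and hence $\omega(\delta)\ge\omega(z)/35$. ∎

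For fixed $m$ and $c$, the two alternatives in (5.1) are, up to constants, the conditions under which PPA-PC1 and PPA-PC2 succeed in Proposition 2.1.

**Theorem 5.2** *Let $0<\theta<1$, $p\ge1$, $\omega(t)=t^\theta$, $G=1$ and $z=r^p$. The following statements hold for all small $r$, with constants depending only on $\theta$ and $p$.*

*(a) If $p>\min\{2,1/\theta\}$, then $\Pi_m\asymp\Pi_m^g\asymp r^2$ for $m\ge1$.*

*(b) If $2-\theta<p<\min\{2,1/\theta\}$, then*
$$\Pi_m\asymp r^2\min\{1,\ mr^{2(1-\theta p)/(1-\theta^2)}\}\qquad(m\ge2),$$
$$\Pi^g_m\asymp r^2\min\{1,\ mr^{2(1-\theta p)}\}\qquad(m\ge C_{\theta,p}\log(1/r)).$$
*Both upper bounds hold for all $m\ge1$.*

*(c) If $p<2-\theta$, then $\Pi_m=\Pi^g_m=0$ for all $m$.*

**Proof** Parts (a) and (c) follow from Propositions 2.1 and 4.2. The second formula in (b) follows from Theorems 3.2 and 4.2 and Proposition 2.1.

For the first formula, take $s=(8z/r)^{1/(1-\theta)}$ in Theorem 3.1 and $s=(z/(35r))^{1/(1-\theta)}$ in Theorem 4.1. In both cases $s\asymp r^{(p-1)/(1-\theta)}=o(r)$. Thus
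$$\omega(\delta)=(rs)^{\theta/(1+\theta)}\asymp r^{\theta(p-\theta)/(1-\theta^2)},\qquad r/\omega(\delta)\asymp r^{(1-\theta p)/(1-\theta^2)}.$$
Combine the resulting bounds with $\Pi_m\le r^2$. ∎

**Remark 5.1** The best accuracy exponent for a gain of order $r^2$ with bounded $m$ is $\min\{2,1/\theta\}$. It is reached by PPA-PC2 when $\theta>1/2$, in agreement with the Lipschitz comparison in [3]. When $\theta<1/2$ it is reached by PPA-PC1. In that case the exponent of the optimal profit jumps at $p=2$.

**Remark 5.2** Suppose that $\|\xi\|\le\mu r$ and $|\langle u-\tilde v,\xi\rangle|\le\nu r^2$ with $0<\nu<1\le\mu$. Then [3, (4.20)] gives PPA-PC2 the profit $(1-\nu)^2r^2/(1+\mu^2)$. For $\mu=z^\theta/r$ this has order $r^4/z^{2\theta}$. In the range (b), for operators on the whole space, this is exactly the optimal order of gain per evaluation until the total reaches $r^2$. Given logarithmically many evaluations, Theorem 3.2 attains it without the condition involving $\nu$.

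The failure of PPA-PC1 for $p<2$ can also persist over a whole run.

**Example 5.1** Let $\Omega=B_1\times R_+^4$, let $L=(I,-I)$ be a $2\times4$ matrix, and let $0<\varepsilon\le1$. With $W$ as in Proposition 4.2, put
$$F(x,h)=(\varepsilon Wx+Lh,\ \mathbf 1-L^Tx).$$
This mapping is affine with a skew-symmetric matrix. Testing (1.1) at the origin shows that every solution has $h=0$, and then $x=0$. The origin is thus the unique solution.

At $u=(x,0)$ with $\|x\|=1$, choose
$$\tilde x=\frac{x-\varepsilon Wx}{\sqrt{1+\varepsilon^2}},\qquad b=\varepsilon W(x-\tilde x),\qquad v=(\tilde x,b_+,b_-),$$
where $b_+$ and $b_-$ are the positive and negative parts of $b$. The first block of $F(v)$ is $\varepsilon Wx$ and the second is nonnegative. Hence $\tilde v=(\tilde x,0)$, $\varepsilon/\sqrt2\le r\le\varepsilon$ and $\|\zeta\|=\varepsilon r\le\sqrt2r^2$.

For every $\alpha\ge0$, the point $P_\Omega[u-\alpha F(v)]$ again has the form $(x',0)$ with $\|x'\|=1$. Given $p<2$, take $\varepsilon$ small. Then every predictor satisfies $\|\zeta\|\le r^p$, yet PPA-PC1 stays at distance 1 from the solution for all choices of nonnegative step lengths.

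## 6 Conclusion

Among deterministic corrections with a bounded number of evaluations at feasible points, PPA-PC1 and PPA-PC2 together cover, up to constants, every accuracy level from which a gain of order $r^2$ can be guaranteed in all dimensions. For Hölder operators there is a further range of accuracies in which a smaller gain is possible. We have found its exact order and corrections that attain it when the modulus is known.

These results concern the gain of one iteration and leave aside the cost of producing the predictor. In the intermediate range, the exact order of $\Pi^g_m$ for fewer than logarithmically many evaluations remains open.
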